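# How Much Information Flows through a Belief Network with Random Tables: A Path Cost Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The d-separation criterion tells us which conditional mutual informations of a belief network vanish. This paper studies the typical size of the others. Every node takes $r$ values, and the probability tables are drawn uniformly at random. The *cost* $k$ of a test is, informally, the least number of uninstantiated nodes that lie on an open path or feed into it.

For fixed $r\ge2$ and tests on a bounded number of nodes, we prove that the information is $e^{-\Theta(k)}$, up to constant factors, with any prescribed probability below one. The constants are the same for all directed acyclic graphs, whatever their size and degree.

For two nodes and fixed $k\ge1$, the information is asymptotic to $m/(2r^k)$ as $r\to\infty$, where $m$ counts the cheapest connecting node sets. This limit is uniform over all graphs when the condition-set is bounded, and over all condition-sets when the degree is bounded.

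It follows that, on a fixed graph with large $r$, the Chow–Liu draft typically has no false edge. In the same setting, the monotonicity conjectured by Cheng, Bell and Liu holds asymptotically when paths are opened by instantiating nodes, and can fail when they are opened by releasing nodes.

## 1 Introduction

A belief network is a directed acyclic graph (DAG) with a conditional probability table at each node. Many algorithms recover the graph from conditional independence (CI) tests. The three-phase algorithm of [Cheng *et al.*, 1997] also uses the magnitudes of the test results. It regards the network as a system of information channels, ranks pairs of nodes by mutual information, and assumes that opening further paths raises the information. Its authors expected most models to behave in this way. Behind this expectation lies a basic question: given the graph, how large is a conditional mutual information for most choices of the tables?

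Earlier answers are mainly of two kinds. Results of the first kind concern typical parameters. Almost all tables make every d-connected pair dependent [Meek, 1995], while in Gaussian networks very weak dependencies can occupy much of the parameter space [Uhler *et al.*, 2013]. These results do not give the size of a particular dependence in a general graph. Results of the second kind bound the information by sums over paths or by percolation probabilities [Evans and Schulman, 1999; Polyanskiy and Wu, 2017, 2020]. They hold for all tables, but they are one-sided, treat special patterns of conditioning, and are useful only when the channels are weak compared with the number of paths.

We give a two-sided answer for random tables. It has two features that the channel picture does not suggest. First, the governing quantity counts the uninstantiated parents that feed into a path as well as the nodes on it. Secondly, for tests of bounded size, no number of parallel paths can prevent exponential decay in this quantity. Neither sparsity nor weak coupling is needed.

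Section 2 defines the cost and the model. Section 3 states and proves the theorems. Section 4 applies them to the three-phase algorithm, and Section 5 discusses related work and limitations.

## 2 A Path Cost Approach

Let $G$ be a DAG on a set $V$ of $N$ nodes. The *family* of $v$ is $F_v=\{v\}\cup pa(v)$, and $F(U)=\bigcup_{v\in U}F_v$. The *moral graph* joins any two nodes that lie in a common family. Each node takes values in $\{0,\dots,r-1\}$, where $r\ge2$. The table of $v$ has one probability vector, or *row*, for each configuration of $pa(v)$. We write $K_v(y)$ for the entry selected by a configuration $y$, so the joint distribution is $\prod_vK_v(y)$.

A *test* $(A,B\mid Z)$ consists of three disjoint node sets, with $A$ and $B$ nonempty. Put $S=A\cup B\cup Z$ and $s=|S|$. Nodes outside $S$ are *free*. A path between $A$ and $B$ is *open* if its non-colliders are outside $Z$ and each collider is in $Z$ or has a descendant there. If no path is open, $A$ and $B$ are *d-separated* [Pearl, 1988].

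For a configuration $x=(x_A,x_B,z)$ of $S$, let $P(x)$ be its probability and let $Q(x)=P(x_A,z)P(x_B,z)/P(z)$, taken as zero if $P(z)=0$. The conditional mutual information is

$$I=I(A;B\mid Z)=\sum_xP(x)\ln\frac{P(x)}{Q(x)}.$$

With $d=\sum_x|P(x)-Q(x)|$, we have

$$I\ge \frac{d^2}{2},\qquad I\le\sum_x\frac{(P-Q)^2}{Q},\qquad I\le\left(\frac{r^{|A|}d}{2}\right)^{1/2}.\tag{1}$$

The first two inequalities are standard. The third follows from $\ln u\le\sqrt{(u-1)_+}$, Cauchy–Schwarz, and $\sum P^2/Q\le r^{|A|}$.

**Definition 1** A *route* is an open path together with a *descent* for each collider, that is, a directed path from the collider to $Z$, possibly of length zero. A node is *entered* if it is the head of an arc of the route. The cost of the route is the number of free nodes that are parents of entered nodes. The ***cost*** $k$ of the test is the least cost of a route, and is infinite if there is none.

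Every free node on a route contributes to its cost. To count the cheapest connections we need a second description.

**Definition 2** For $U\subseteq V$, let $H(U)$ be the set of free parents of nodes of $U$, and let $h(U)=|H(U)|$.

- $U$ is *anchored* if every free node of $U$ has a child in $U$.
- Two nodes of $U$ are *linked* if their families share a free node. Links divide $U$ into *components*.
- A ***conduit*** is an anchored set $U$ with one component such that $F(U)$ meets both $A$ and $B$.

The *multiplicity* $m$ of the test is the number of conduits with $h(U)=k$.

If $U$ is anchored, then $H(U)$ is exactly the set of free nodes in $F(U)$, and $|U|\le s+h(U)$. Its components are anchored, and $h$ is additive over them.

We make two assumptions about the tables.

1. All rows are independent and have the same law, which is invariant under permutations of the $r$ values. We write $\rho$ for the expected sum of the squared entries of a row.
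2. Unless stated otherwise, this law is uniform on the probability simplex, so $\rho=2/(r+1)$.

The second assumption gives Lebesgue measure on the parameter space, as in [Cooper and Herskovits, 1992; Meek, 1995]. The symbols $\Pr$, $\mathbb E$ and $\|\cdot\|_n$ refer to the random tables. For distinct entries $K_i$ of a uniform row and exponents $\beta_i>-1$, the Dirichlet integral gives

$$\mathbb E\prod_iK_i^{\beta_i}=\frac{\Gamma(r)\prod_i\Gamma(1+\beta_i)}{\Gamma(r+\sum_i\beta_i)}.\tag{2}$$

Thus any fixed number of distinct entries, multiplied by $r$, converge in law to independent standard exponentials. Their mixed integer moments converge with error $O(1/r)$.

## 3 The Strength of a Dependence

### 3.1 The Theorems

**Theorem 1** *There is an absolute constant $C$ with the following property. For every DAG with uniform random tables, every $r\ge2$, every test of finite cost $k$, and every $0<\delta<1$, with probability at least $1-\delta$,*

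$$\delta^{C}\,r^{-C(k+s)}\ \le\ I(A;B\mid Z)\ \le\ \left(\frac{r^s}{\delta}\right)^{C}\left(\frac{2}{r+1}\right)^{k}.$$

Exponential decay also holds for other row laws, including nearly deterministic ones.

**Theorem 2** *For any row law satisfying Assumption 1 with $\rho<1$, every DAG and every test,*

$$\mathbb E\,I(A;B\mid Z)\le r^s(1-\sqrt\rho)^{-1/4}\rho^{k/8}.$$

For large alphabets we obtain the exact exponent and constant. Let $\gamma$ be Euler's constant, and put $c_0=1-\gamma$ and $c_k=1/2$ for $k\ge1$.

**Theorem 3** *Fix integers $k\ge0$ and $t\ge1$. There is a function $\varepsilon_{k,t}(r)$, tending to zero as $r\to\infty$, such that for uniform random tables*

$$\mathbb E\,\bigl|\,r^kI(a;b\mid Z)-c_k\,m\,\bigr|\le\varepsilon_{k,t}(r)$$

*for every DAG and every test of cost $k$ between two nodes $a,b$, provided that either $|Z|\le t$ or every node has at most $t$ neighbors.*

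To illustrate, take the five-node example used in [Cheng *et al.*, 1997], with arcs $1\to2$, $2\to3$, $2\to4$, $3\to5$ and $4\to5$. For the test $(2,5\mid\emptyset)$, either open path enters node 5, so nodes 3 and 4 are both charged and $k=2$. The cheapest conduits are $\{3,5\}$, $\{4,5\}$ and $\{3,4,5\}$. Table 1 lists all unconditional tests and two conditional ones.

| Pairs | Condition-set | $k$ | $m$ | Information as $r\to\infty$ |
|---|---|---|---|---|
| (1,2), (2,3), (2,4) | empty | 0 | 1 | $1-\gamma$ |
| (3,5), (4,5), (1,3), (1,4), (3,4) | empty | 1 | 1 | $1/(2r)$ |
| (2,5) | empty | 2 | 3 | $3/(2r^2)$ |
| (1,5) | empty | 3 | 3 | $3/(2r^3)$ |
| (2,5) | {3} | 1 | 1 | $1/(2r)$ |
| (3,4) | {5} | 0 | 1 | $1-\gamma$ |

Table 1. Values given by Theorem 3 on the five-node network.

As a second example, let the parents of $b$ be a root $a$ and $k\ge1$ free roots. Then $m=2^k$ and $I(a;b)\sim\frac12(2/r)^k$. This matches the base $2/(r+1)$ in Theorem 1 as $r$ grows.

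### 3.2 Correctness

We expand the distribution into orthogonal terms indexed by anchored sets. An exact identity controls the total size of these terms on any DAG, and an exchange argument cancels everything below level $k$. We begin by relating routes to conduits. Let $G_U$ be the graph that keeps only the arcs with heads in $U$.

**Lemma 1** *For anchored $U$, the graph $G_U$ has an open path between $A$ and $B$ if and only if some component of $U$ is a conduit. The cost $k$ is the least value of $h$ on conduits.*

Proof: We use the criterion of [Lauritzen *et al.*, 1990]: $Z$ d-separates $A$ from $B$ exactly when it separates them in the moral graph of the subgraph formed by $S$ and its ancestors. In $G_U$ these nodes are $S\cup H(U)$, and the moral edges come from the families of $U$. A shortest moral path from $A$ to $B$ avoiding $Z$ has only free interior nodes. Such a path exists exactly when a chain of linked nodes of $U$ has families meeting both $A$ and $B$. This proves the first statement.

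The entered nodes of a route form an anchored set $U$, and the route lies in $G_U$. So some component of $U$ is a conduit whose value of $h$ is at most the cost of the route. Conversely, a conduit $U$ gives a route in $G_U$, of cost at most $h(U)$. Q.E.D.

Write $\operatorname{avg}$ for a uniform average. Let $p(x)=r^sP(x)$, and obtain marginal densities such as $p(z)$ by averaging. Put $\xi_v=rK_v-1$ and

$$T_U(x)=\operatorname{avg}_{y:\,y_S=x}\ \prod_{v\in U}\xi_v(y).$$

Expanding $\prod_v(1+\xi_v)$ gives $p=\sum_UT_U$. If a free node $v\in U$ has no child in $U$, averaging over $y_v$ shows that $T_U=0$. From now on, all such sums run over anchored sets. We write $p_j=\sum_{h(U)=j}T_U$ and $\kappa=r\rho-1$.

**Lemma 2** *Let $U,U'$ be anchored and let $x,x'$ be configurations of $S$. Under Assumption 1:*

*(a) $\mathbb E\,T_U(x)T_{U'}(x')=0$ if $U\ne U'$, and $\mathbb E\,T_U(x)^2=\kappa^{|U|}r^{-h(U)}$.*

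*(b) If $x,x'$ differ on $F(U)\cap S$, then $|\mathbb E\,T_U(x)T_U(x')|\le\kappa^{|U|}r^{-h(U)}/(r-1)$.*

*(c) For uniform rows and even $n\ge2$, $\ \|T_U(x)\|_n\le n^{|U|+h(U)}r^{-h(U)/2}$.*

Proof: Entries of $\xi_v$ have mean zero and variance $\kappa$. Distinct entries have covariance $-\kappa/(r-1)$ within a row and zero across rows. A table belonging to only one of $U,U'$ therefore makes the expectation zero. When $U=U'$, two assignments contribute only if they select the same row in every table of $U$. They must then agree on $H(U)$, which happens for a fraction $r^{-h(U)}$ of the pairs. Multiplying the covariances gives (a) and (b).

For (c), expand the $n$th power over $n$ assignments. A term vanishes if some node of $H(U)$ takes a value in only one assignment, since some row is then used only once. The remaining fraction of terms is at most $(n^nr^{-n/2})^{h(U)}$. By Hölder's inequality and (2), each table contributes at most $\mathbb E|\xi_v|^n\le n!+1\le n^n$ in absolute value. Q.E.D.

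The next identity is the reason that no degree bound is needed.

**Lemma 3** *Under Assumption 1, on every DAG and for every $x$,*

$$\sum_{j\ge0}\rho^{-j}\,\|p_j(x)\|_2^2=(r\rho)^s.$$

*Moreover, at most $2^{s+j}$ anchored sets have $h(U)=j$.*

Proof: Mark each node independently with probability $\lambda$. Declare the nodes of $S$ reached, and recursively declare every parent of a marked reached node reached. The set of marked reached nodes is anchored. By acyclicity, it equals a given anchored set $U$ exactly when the marked nodes of $S\cup H(U)$ are those of $U$. Hence

$$\sum_U\lambda^{|U|}(1-\lambda)^{s+h(U)-|U|}=1.$$

Taking $\lambda=1/2$ gives the count. Taking $\lambda=\kappa/(1+\kappa)$ and using $1+\kappa=r\rho$ gives $\sum_U\kappa^{|U|}(r\rho)^{-h(U)}=(r\rho)^s$. Now apply Lemma 2(a). Q.E.D.

For $x=(x_A,x_B,z)$ and $x'=(x'_A,x'_B,z)$ with the same $z$, put $\tilde x=(x'_A,x_B,z)$ and $\tilde x'=(x_A,x'_B,z)$. Define

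$$\Delta(x,x')=p(x)p(x')-p(\tilde x)p(\tilde x').$$

Averaging over $x'_A$ and $x'_B$ gives

$$r^s\bigl(P(x)-Q(x)\bigr)=\frac{\operatorname{avg}_{x'}\Delta(x,x')}{p(z)}.\tag{3}$$

Expand $\Delta$ as the sum, over pairs $(U,U')$, of

$$T_U(x)T_{U'}(x')-T_U(\tilde x)T_{U'}(\tilde x').$$

The *level* of a pair is $h(U)+h(U')$. The pair is *conducting* if some component of $U\cup U'$ is a conduit.

**Lemma 4** *For any tables, the non-conducting pairs of each level contribute zero in total. Every conducting pair has level at least $k$. Consequently*

$$\Delta(x,x')=\sum_{i+j\ge k}\bigl[p_i(x)p_j(x')-p_i(\tilde x)p_j(\tilde x')\bigr].$$

Proof: For a non-conducting pair, let $L$ be the union of the components of $U\cup U'$ whose families meet $A$. The families of $L$ miss $B$. The families of the other components miss $A$ and share no free node with those of $L$. Set

$$\tilde U=(U\setminus L)\cup(U'\cap L),\qquad \tilde U'=(U'\setminus L)\cup(U\cap L).$$

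These sets are anchored, and the union and the level are unchanged. So this map is an involution on the non-conducting pairs of each level. The factorization $T_U=T_{U\cap L}T_{U\setminus L}$, and the same for $U'$, give

$$T_U(x)T_{U'}(x')=T_{\tilde U}(\tilde x)T_{\tilde U'}(\tilde x').$$

This proves the cancellation. A conducting pair has level at least $h(U\cup U')\ge k$ by Lemma 1. Q.E.D.

**Proposition 1** *Under Assumption 1 with $\rho<1$,*

$$\mathbb E|\Delta(x,x')|\le\frac{2(r\rho)^s\rho^{k/2}}{1-\sqrt\rho}.$$

Proof: Write $\|p_j(x)\|_2=\rho^{j/2}\tau_j$. By Lemmas 2 and 3, $\tau_j$ does not depend on $x$, and $\sum_j\tau_j^2=(r\rho)^s$. Lemma 4 and Cauchy–Schwarz give

$$\mathbb E|\Delta|\le2\sum_{n\ge k}\rho^{n/2}\sum_{i+j=n}\tau_i\tau_j\le2(r\rho)^s\sum_{n\ge k}\rho^{n/2}.$$

Q.E.D.

**Proof of Theorem 2:** Let $e(z)$ be the average of $r^s|P-Q|$ at fixed $z$, so that $d=\operatorname{avg}_ze(z)$. We have $e(z)\le2p(z)$, and (3) gives $e(z)p(z)\le\operatorname{avg}_{x,x'}|\Delta|$. Therefore $e(z)^2\le2\operatorname{avg}_{x,x'}|\Delta|$. Proposition 1 yields

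$$\mathbb E\,d\le2r^{s/2}\rho^{k/4}(1-\sqrt\rho)^{-1/2}.$$

The third inequality in (1) and Jensen's inequality finish the proof. Q.E.D.

The rows are uniform for the rest of the paper.

**Lemma 5** *Let $U\subseteq R\subseteq V$. For a configuration $y_R$, put $\Omega(y_R)=\sum_{y_{V\setminus R}}\prod_{v\notin U}K_v(y)$. Then $\mathbb E\,\Omega(y_R)^{-1/2}\le(2r)^{|R|}$.*

Proof: The weights $\prod_{v\notin R}K_v(y)$ sum to one over $y_{V\setminus R}$ and are independent of the tables of $R$. Thus $\Omega$ is a weighted average of the products $\prod_{v\in R\setminus U}K_v(y)$. Each entry has density at most $r$, so $\mathbb E K_v^{-1/2}\le2r$. Apply Jensen's inequality and independence. Q.E.D.

**Proposition 2** *The upper bound of Theorem 1 fails with probability at most $\delta/2$.*

Proof: Every marginal density is at least $\min_xp(x)$. Hence (1) and (3) give

$$I\le\operatorname{avg}_x\frac{(\operatorname{avg}_{x'}\Delta)^2}{p(z)\,p(x_A,z)\,p(x_B,z)}\le\frac{\max\Delta^2}{(\min p)^3}.$$

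There are at most $r^{2s}$ pairs $(x,x')$, and $\rho\le2/3$. By Proposition 1 and Markov's inequality, $\max|\Delta|\le44r^{3s}\rho^{k/2}/\delta$ except with probability $\delta/4$. By Lemma 5 with $R=S$ and $U=\emptyset$, and a union bound, $\min p\ge\min P\ge(\delta/4)^2r^{-6s}$ except with probability $\delta/4$. Since $r^s\ge4$, the numerical factors can be absorbed into $C$. Q.E.D.

The lower bound uses two published inequalities. Let $f$ be a real polynomial of degree at most $\ell$ on a convex body $\mathcal K\subset\mathbb R^n$ carrying the uniform probability measure.

- For measurable $\mathcal A\subseteq\mathcal K$ of positive measure, $\sup_{\mathcal K}|f|\le(4n/\Pr\mathcal A)^\ell\sup_{\mathcal A}|f|$ [Brudnyi and Ganzburg, 1973].
- For $f\ne0$, $\ \Pr\{|f|\le u\,\mathbb E|f|\}\le C_0\ell u^{1/\ell}$, where $C_0$ is absolute [Carbery and Wright, 2001].

**Proposition 3** *For an absolute constant $C_1$, every test of finite cost has $\mathbb E\,I^{-1/8}\le r^{C_1(k+s)}$.*

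Proof: Take a conduit $U$ with $h(U)=k$, and let $R=S\cup H(U)$. Since $F(U)\subseteq R$, the probability of $y_R$ is $\Omega(y_R)\prod_{v\in U}K_v(y_R)$, with $\Omega$ as in Lemma 5.

*Step 1: a convenient route.* Choose an open path in $G_U$ with the fewest colliders, and a shortest descent in $G_U$ from each collider. We claim that no descent returns to the path.

Suppose that the descent from $c$ first returns at $w$. Replace the part of the path between $c$ and $w$ by this piece of the descent. The new path is open, and $c$ is no longer a collider. The node $w$ becomes a new collider only if the deleted part began with an arc out of $w$. By acyclicity that part was not directed from $w$ to $c$, so it contained another collider. In either case the number of colliders has fallen, a contradiction.

*Step 2: tables with a large dependence.* Let $y$ be zero on $R$. Let $y'$ be one on the non-colliders of the path, including its ends $a\in A$ and $b\in B$, and zero elsewhere on $R$. Their restrictions $x,x'$ to $S$ are both zero on $Z$. Fix the tables outside $U$, and regard

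$$D=P(x)P(x')-P(\tilde x)P(\tilde x')$$

as a polynomial in the tables of $U$. Consider the following choice of these tables.

- A non-collider with an incoming path arc copies that parent.
- A collider outputs 0 if its two path parents agree, and 1 otherwise.
- Every other node on a descent outputs the maximum of its parents along descents.
- The remaining nodes of $U$ have all entries equal to $1/r$.

If all nodes of $Z$ are zero, then all colliders are zero, and so $a$ and $b$ are equal. Hence $P(\tilde x)=0$, and

$$\sup|D|\ge r^{-2|U|}\,\Omega(y)\Omega(y').\tag{4}$$

*Step 3: from the supremum to the second moment.* In this step, norms are taken over the tables of $U$. The Brudnyi–Ganzburg inequality with $\mathcal A=\{|f|\le\sqrt2\|f\|_2\}$ shows that a quadratic polynomial in one row satisfies $\sup|f|\le91r^2\|f\|_2$. Applied row by row, it gives the factor $(91r^2)^j$ for a polynomial that has degree at most two in each of $j$ rows.

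Write $D=\sum_JD_J$ in its orthogonal Hoeffding decomposition over sets $J$ of rows. Explicitly,

$$D_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E[D\mid\text{rows in }J'].$$

The polynomial $D$ has at most $2r^{2k}$ monomials, each involving at most $2|U|$ rows. A part $D_J$ vanishes unless $J$ is contained in the rows of one monomial. So at most $2r^{2k}4^{|U|}$ parts are nonzero, and each satisfies $\sup|D_J|\le(91r^2)^{2|U|}\|D\|_2$. With (4) and $|U|\le k+s$, we obtain

$$\|D\|_2\ge r^{-C_2(k+s)}\,\Omega(y)\Omega(y')\tag{5}$$

for an absolute constant $C_2$.

*Step 4: small values are unlikely.* Reveal the tables of $U$ one at a time, and let $g_j$ be the conditional mean of $D^2$ after $j$ tables. As a function of the $j$th table, $g_j$ is a nonnegative polynomial of degree at most four with mean $g_{j-1}$. That table is uniform on a product of simplices. The Carbery–Wright inequality therefore bounds the conditional mean of $(g_j/g_{j-1})^{-1/8}$ by an absolute constant $C_3\ge1$. Multiplying these bounds, the mean of $|D|^{-1/4}$ over the tables of $U$ is at most $C_3^{|U|}\|D\|_2^{-1/4}$.

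Now average over the other tables, using (5), Cauchy–Schwarz and Lemma 5. This gives $\mathbb E|D|^{-1/4}\le r^{C_4(k+s)}$. Finally, $D$ becomes zero when $P$ is replaced by $Q$, and its four cells are distinct. Hence $|D|\le d$, and $I\ge D^2/2$ by (1). Q.E.D.

**Proof of Theorem 1:** By Proposition 3 and Markov's inequality, $I\ge(\delta/2)^8r^{-8C_1(k+s)}$ except with probability $\delta/2$. Combine this with Proposition 2. Q.E.D.

### 3.3 Asymptotic Analysis

We prove Theorem 3 first for bounded condition-sets. We then show that, in a graph of bounded degree, distant instantiated nodes have a negligible effect.

**Proposition 4** *Theorem 3 holds in the case $|Z|\le t$.*

Proof: Implied constants depend on $k$ and $t$, but not on the graph. Note that $m\le2^{s+k}$ by Lemma 3.

Let $V_0=\{v:F_v\subseteq S\}$. Then $p=Wq$, where

$$W=\prod_{v\in V_0}rK_v,\qquad q=\sum_{U\cap V_0=\emptyset}T_U.$$

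The functions $W$ and $q$ are independent. Let $q_j$ be the part of $q$ with $h(U)=j$. Then $q_0=1$, and Lemmas 2(c) and 3 give, for even $n$,

$$\|q_j(x)\|_n\le(2n)^s\bigl(2n^2/\sqrt r\bigr)^j.\tag{6}$$

For fixed $n$ and large $r$, it follows that $\|q(x)-1\|_n=O(r^{-1/2})$. Take $n>4(s+k+1)$. By Markov's inequality and a union bound, the event

$$\mathcal G=\{\max_x|q(x)-1|\le r^{-1/4}\}$$

fails with probability $O(r^{-k-1})$. All entropies involved are at most $s\ln r$, so its complement contributes $o(1)$ to the expectation in the theorem.

*The case $k=0$.* The entropy of $S$ is $s\ln r-\operatorname{avg}p\ln p$. On $\mathcal G$,

$$\operatorname{avg}p\ln p=\operatorname{avg}W\ln W+O(r^{-1/4})\bigl(1+\operatorname{avg}W|\ln W|\bigr).$$

All but a fraction $s/r$ of pairs of configurations differ in every coordinate. For such a pair, the factors of the two values of $W$ converge to independent exponentials, with bounded moments, by (2). Since $\int_0^\infty u\ln u\,e^{-u}du=1-\gamma$, the average of $W\ln W$ tends to $(1-\gamma)|V_0|$ in $L^2$. This is uniform, because there are only finitely many patterns of families inside $S$.

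Apply the same argument to $Z\cup\{a\}$, $Z\cup\{b\}$ and $Z$. In the resulting expression for $I$, the only families that do not cancel are those inside $S$ that contain both $a$ and $b$. They correspond to the $m$ conduits with $h=0$. This proves the case $k=0$.

*The case $k\ge1$: reduction to a quadratic form.* No family inside $S$ contains both $a$ and $b$. Thus $\mu=r^{-s}W$ is a distribution under which $a$ and $b$ are independent given $Z$. Let $\langle\cdot\rangle$ average over $x'$ drawn from $\mu(\cdot\mid z)$, and define $\Delta_q$ as $\Delta$ with $q$ in place of $p$. Since $P=\mu q$,

$$f(x):=\frac{P(x)}{Q(x)}-1=\frac{\langle\Delta_q(x,x')\rangle}{\langle q(\tilde x)\rangle\langle q(\tilde x')\rangle}.$$

On $\mathcal G$, both $f$ and $Q/\mu-1$ are uniformly $O(r^{-1/4})$. Hence

$$I=\sum_xQ\bigl[(1+f)\ln(1+f)-f\bigr]=\bigl(\tfrac12+O(r^{-1/4})\bigr)\sum_x\mu(x)\langle\Delta_q\rangle^2.\tag{7}$$

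Apply Lemma 4 with $\xi_v=0$ for $v\in V_0$. In a conducting pair of level $k$ avoiding $V_0$, the sets $H(U)$ and $H(U')$ are disjoint, and $U\cup U'$ is a single conduit. So one of $U,U'$ is empty. Let $g$ be the sum of $T_U$ over the $m$ cheapest conduits. Then

$$\Delta_q=g(x)+g(x')-g(\tilde x)-g(\tilde x')+\mathrm{Rem},$$

where $\|\mathrm{Rem}\|_2=O(r^{-(k+1)/2})$ by (6) with $n=4$.

Put $u(x)=\langle\Delta_q\rangle-g(x)$. We claim that

$$\mathbb E\sum_x\mu(x)u(x)^2=O(r^{-k-1/2}).\tag{8}$$

The remainder satisfies this bound because $\mu$ is independent of $q$. Each of the other three terms of $u$ averages $g$ over the value of $a$, of $b$, or of both. By Lemma 2(a,b), its mean square is at most

$$mr^{-k}\bigl(1/(r-1)+\mathbb E\pi_a+\mathbb E\pi_b\bigr).$$

Here $\pi_a$ is the probability that two draws from $\mu$, conditionally independent given a common $z$, agree at $a$, and $\pi_b$ is defined likewise.

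At fixed $z$, put $\nu(z)=\operatorname{avg}_{x,x'}W(x)W(x')\mathbf 1\{x_a=x'_a\}$, and let $W(z)$ be the average of $W$. Then $\nu(z)\le W(z)^2$, so

$$\pi_a=\operatorname{avg}_z\frac{\nu(z)}{W(z)}\le\operatorname{avg}_z\sqrt{\nu(z)}.$$

Since $\mathbb EW(x)^2\le2^s$, we have $\mathbb E\nu(z)\le2^s/r$. Thus $\mathbb E\pi_a=O(r^{-1/2})$, and the same holds for $b$. This proves (8).

By (7), (8) and Cauchy–Schwarz, it remains to show that $Y=r^k\operatorname{avg}_xW(x)g(x)^2$ is within $o(1)$ of $m$ in $L^2$.

*The case $k\ge1$: concentration.* Lemma 2(a) gives $\mathbb EY=m+O(1/r)$. Let $x$ and $x^*$ differ in every coordinate. For cheapest conduits $U_1,\dots,U_4$, expand

$$\mathbb E\,T_{U_1}(x)T_{U_2}(x)T_{U_3}(x^*)T_{U_4}(x^*)$$

as $r^{-4k}$ times a sum over assignments $y^i$ to $H(U_i)$, for $i=1,\dots,4$. Each summand is $O(1)$.

As in Lemma 2(c), a summand is zero unless each of the $4k$ assigned values has a *partner*, namely another assignment giving the same value to the same node. So there are $O(r^{2k})$ nonzero summands. Only $O(r^{2k-1})$ of them have a value with more than one partner. By (2), a summand is $O(1/r)$ if some table entry occurs in it exactly once. At a total error of $O(r^{-2k-1})$, we may therefore assume that partners are unique and that every entry is repeated.

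Take $v\in U_1$, and suppose that its entry is repeated in assignment $j$. Then $v\in U_j$, and $j$ is the partner of assignment 1 at every free node of $F_v$. Each family of $U_1$ has a free node, and $U_1$ has one component. So $j$ is the same throughout $U_1$. As $a\in F(U_1)$ and $x_a\ne x^*_a$, we must have $j=2$. By symmetry, $U_1=U_2$, $y^1=y^2$, $U_3=U_4$ and $y^3=y^4$.

There are at most $r^{2k}$ such summands. Every entry in them occurs exactly twice, so each equals $1+O(1/r)$. Consequently

$$r^{2k}\,\mathbb E\,g(x)^2g(x^*)^2\le m^2+O(1/r).$$

Also $\mathbb EW(x)W(x^*)\le1$ by (2). Pairs $x,x^*$ that agree in some coordinate form a fraction at most $s/r$, and by Lemma 2(c) they contribute $O(1/r)$ to $\mathbb EY^2$. Hence the variance of $Y$ is $O(1/r)$. Q.E.D.

**Proposition 5** *Suppose that every node has at most $t$ neighbors. There is a constant $C_t\ge1$ such that, for $r\ge4C_t^2$, every test $(\{a\},B\mid Z)$ of cost at least $k$ satisfies*

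$$\mathbb E\,d\le2C_t^{k+1}r^{-k/2},$$

*whatever the sizes of $B$ and $Z$. In particular, $\mathbb E I=O_{k,t}(r^{1/2-k/4})$.*

Proof: For a conducting pair, let $L$ be the union of the components of $U\cup U'$ whose families contain $a$. Put $U_0=U\cap L$, $U'_0=U'\cap L$ and $R=\{a\}\cup H(L)$. Let $M$ be the set of nodes whose families meet $R$. Then $L\subseteq M$.

Given $(U_0,U'_0)$, the remaining parts of $U$ and $U'$ range over all anchored sets disjoint from $M$. Summing over either part gives the density $p^M$ of the network in which all entries of the tables of $M$ are replaced by $1/r$. This density does not depend on $x_a$. Lemma 4 therefore gives

$$\Delta=\sum_{(U_0,U'_0)}\bigl[T_{U_0}(x)T_{U'_0}(x')-T_{U_0}(\tilde x)T_{U'_0}(\tilde x')\bigr]\,p^M(x)p^M(x').\tag{9}$$

Fix one term and the tables outside $M$. The ratio $p(z)/p^M(z)$ is the mean of $\prod_{v\in M}rK_v(y)$ when $y$ is drawn from the modified network given $z$. In that network the coordinates in $R$ are uniform and independent of the rest. So the law of $y$ is unchanged when $j$ is added modulo $r$ to all coordinates in $R$. Call the result $y+j$.

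By the arithmetic–geometric mean inequality and Jensen's inequality, $(p^M(z)/p(z))^2$ is at most the mean over $y$ of

$$\prod_{v\in M}\ \prod_{j=0}^{2}\bigl(rK_v(y+j)\bigr)^{-2/3}.$$

The three entries of each table are distinct, and lie either in one row or in three different rows. By (2), each table contributes a factor of at most $\Gamma(1/3)^3<25$ in expectation. Hence the $L^2$ norm of $p^M(z)/p(z)$ over the tables of $M$ is at most $5^{|M|}$.

The average of $p^M(x)p^M(x')/p^M(z)$ over $x,x'$ and their common $z$ is one. The factors $T$ in (9) depend only on the tables of $M$. Thus (3), (9), Hölder's inequality and Lemma 2(c) give

$$\mathbb E\,d\le2\sum_{(U_0,U'_0)}5^{|M|}\,4^{2(|M|+h(L))}\,r^{-h(L)/2}.$$

Here $h=h(L)\ge k$ and $|M|\le(t+1)(h+1)$. The set $R$ contains $a$ and is connected in the moral graph, whose degree is at most $t^2$. Encoding $R$ by a depth-first walk shows that it has at most $t^{4h}$ choices. Each choice allows at most $4^{|M|}$ pairs $(U_0,U'_0)$. So

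$$\mathbb E\,d\le\sum_{h\ge k}C_t^{h+1}r^{-h/2}$$

for a suitable $C_t$. This proves the first bound, and the second follows from (1). Q.E.D.

**Proof of Theorem 3:** Only the case of bounded degree remains. For a test with $A=\{a\}$, the families of a conduit $U$ lie within moral distance $h(U)+1$ of $a$. Let $Z_0$ consist of the nodes of $Z$ within moral distance $4k+4$ of $a$, and let $Z_1=Z\setminus Z_0$.

The tests $(a,b\mid Z)$ and $(a,b\mid Z_0)$ have the same conduits with $h\le k$, so they have the same cost and multiplicity. The size of $Z_0$ is bounded in terms of $k$ and $t$, so Proposition 4 applies to the second test. If $Z_1$ is nonempty, the chain rule gives

$$I(a;b\mid Z)-I(a;b\mid Z_0)=I(a;Z_1\mid Z_0\cup\{b\})-I(a;Z_1\mid Z_0).$$

Both tests on the right have cost at least $4k+4$. By Proposition 5, their expectations are $O(r^{-k-1/2})$. Q.E.D.

## 4 Results on the Three-Phase Algorithm

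We now return to the ingredients of [Cheng *et al.*, 1997]: thresholds, drafting, and comparisons between condition-sets. Throughout this section the tables are uniform and the informations are exact.

**Corollary 1** *Fix $r$ and $t$. There is a constant $C'$ such that, on every DAG with $N\ge2$ nodes, with probability at least $1-1/N$, all tests $(a,b\mid Z)$ with $|Z|\le t$ and finite cost $k$ simultaneously satisfy*

$$N^{-C'}r^{-C'k}\le I(a;b\mid Z)\le N^{C'}\bigl(2/(r+1)\bigr)^k.$$

Proof: There are at most $N^{t+2}$ such tests. Apply Theorem 1 with $\delta=N^{-t-3}$. Q.E.D.

So the low-order dependencies visible at inverse-polynomial thresholds are precisely those of cost $O(\log N)$. A constant threshold sees much less. On a fixed graph, as $r\to\infty$, Theorem 3 shows that a threshold in $(0,1-\gamma)$ reports dependence exactly when some family inside $Z\cup\{a,b\}$ contains both $a$ and $b$.

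The drafting phase follows [Chow and Liu, 1968]. It scans the pairs whose information exceeds a nonnegative threshold, in decreasing order, and adds each pair that closes no loop.

**Corollary 2** *On every fixed DAG, with probability tending to one as $r\to\infty$, every edge of the draft is an edge of the true network.*

Proof: Take $Z=\emptyset$, and let $a,b$ be nonadjacent. If their cost is infinite, their information is zero and the pair is not scanned. Otherwise, take a cheapest conduit $U$ and an open path between them in $G_U$. We have $|F(U)|=k+2$.

No family $F_v$ with $v\in U$ contains both $a$ and $b$. If it did, both would be parents of $v$, while anchoring would make $v$ an ancestor of one of them. Hence $|F_v|\le k+1$.

For each arc $u\to v$ on the path, the test $(u,v\mid\emptyset)$ therefore has cost at most $|F_v|-2\le k-1$. By Theorem 3, with probability tending to one, all these pairs are scanned before $(a,b)$. The nodes $a$ and $b$ are then already connected in the draft. A union bound over pairs finishes the proof. Q.E.D.

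The later phases assume that the model is *normal*: opening paths between two nodes, without closing any, can only increase their information. A path can be opened either by adding nodes to the condition-set or by releasing nodes from it. The two operations behave differently.

**Corollary 3** *(a) Fix a DAG, nodes $a,b$, and condition-sets $Z\subseteq Z'$. Suppose that every path between $a$ and $b$ that is open given $Z$ is also open given $Z'$. For every $\eta>0$, as $r\to\infty$,*

$$\Pr\{I(a;b\mid Z')\ge(1-\eta)I(a;b\mid Z)\}\to1.$$

*(b) On the five-node network, the probability that the model is normal tends to zero as $r\to\infty$.*

Proof: For (a), let $(k,m)$ and $(k',m')$ be the costs and multiplicities of the two tests. We may assume that $k$ is finite.

Suppose first that $H(U)$ misses $Z'$ for every cheapest conduit $U$ of the first test. All these sets remain conduits with the same value of $h$. So either $k'<k$, or $k'=k$ and $m'\ge m$.

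Otherwise, choose a cheapest conduit for which $H(U)$ meets $Z'$. A route in $G_U$ for the first test is also a route for the second, with cost at most $|H(U)\setminus Z'|<k$. In each case Theorem 3 gives the result.

For (b), release node 3 from the test $(2,5\mid\{3\})$. This opens the path $2\to3\to5$ and closes none. By Table 1, the information falls from $(1+o(1))/(2r)$ to $(3+o(1))/(2r^2)$, in probability. Q.E.D.

The released node feeds into the path that was already open, and averaging over it dilutes the signal on that path. The newly opened path carries too little information to compensate.

## 5 Discussion

The closest qualitative result is the almost sure faithfulness theorem of [Meek, 1995]. Theorem 1 quantifies it for networks with a common alphabet, with constants independent of the graph. The volume bounds of [Uhler *et al.*, 2013] concern near-unfaithfulness in Gaussian networks. [Chaudhuri and Richardson, 2003] order conditional dependencies by path structure in singly connected Gaussian networks, and show that such orderings can fail when there are loops. The distribution of mutual information under a Dirichlet law on a single contingency table is studied in [Hutter, 2002].

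[Chickering and Meek, 2006] showed that a later form of the normality assumption is incompatible with faithfulness outside a narrow class of graphs. Corollary 3(b) is in the spirit of their result. Theorem 3 supplies the law that takes the place of the assumption for uniform tables on large alphabets.

The contraction bounds of [Evans and Schulman, 1999; Polyanskiy and Wu, 2017, 2020], and the high-temperature bounds of [Zhang and Gopalakrishnan, 2025], give decay when interactions are weak relative to the graph. Theorems 1 and 2 need no such condition. In exchange, they assume random tables and carry a factor exponential in the size of the test.

Several ideas in the proofs come from elsewhere. The expansion into the terms $T_U$ is a polymer expansion of the kind used in statistical mechanics. Averaging two copies over random tables goes back at least to [Derrida and Pomeau, 1986]. Orthogonal path expansions are used for random circuits in [Aharonov *et al.*, 2023], and related large-dimension moment calculations appear in [Hayden *et al.*, 2016]. The involution in Lemma 4 is a relative of the two-copy exchange in [van den Berg, 1993]. Steps 1 and 2 of Proposition 3 adapt the completeness construction for d-separation [Geiger *et al.*, 1990]. To our knowledge, the cost $k$, the two-sided bound in terms of it, and the limit in Theorem 3 are new.

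The results have limitations. At fixed $r$, the upper and lower exponential rates in Theorem 1 do not coincide, and we do not know the best dependence on $s$. The exact constant is proved only as $r\to\infty$. Networks with structured tables need not behave like random ones, and estimating the informations from a database is a separate matter. A natural next problem is the behavior of large condition-sets in binary networks.
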